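\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\dom}{dom}

\title{A Short Proof of the Convergence Rate of an Accelerated Proximal
Gradient Method for Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Huang (2025) states an $O(1/k^2)$ bound on the
merit function for a multiobjective proximal gradient method with
extrapolation coefficient $\frac{k+\alpha-4}{k+\alpha-1}$ and increasing step
sizes. We prove this rate for every $\alpha\ge3$, under the same hypotheses,
from a single inequality for the proximal step. That inequality shows that a
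two-term energy satisfies $E_{k+1}\le(1-\frac{2}{k+\alpha-1})E_k$, whatever its
sign. The proof needs no Lagrange multipliers, no exact relation between step
size and momentum, and no correction term in the energy. The constant in the
original statement is wrong in two places. We correct both, and show by
examples that neither correction can be omitted.

\section{Introduction}

When several objectives compete, an optimization method is judged by how fast
it approaches Pareto optimality. We study this question for the composite
problem
\begin{equation}\label{mop}
(MOP)\qquad \min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x))^T,
\qquad F_i=f_i+g_i,
\end{equation}
with convex $f_i,g_i$ and smooth $f_i$.

Tanabe et al.\ \cite{TFY} carried FISTA \cite{BT} over to \eqref{mop} and
obtained the rate $O(1/k^2)$ for a merit function $u_0$. Other momentum rules
were studied by the same authors \cite{TFY2}, by Sonntag and Peitz \cite{SP},
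and by Zhang and Yang \cite{ZY}. The recurring obstacle is that the gap
$\sigma_k(z)=\min_i[F_i(x_k)-F_i(z)]$ can be negative even when $z$ is Pareto
optimal, so multiples of it cannot be discarded as they are when $m=1$.

Huang \cite{H} proposed the scheme
\[
y_k=x_k+\frac{k+\alpha-4}{k+\alpha-1}(x_k-x_{k-1}),\qquad
x_{k+1}=p_{s_k}(x_k,y_k),\qquad s_{k+1}=\eta_ks_k,
\]
whose factors $\eta_k$ are meant to make the gaps cancel exactly. (The notation
is defined in Sections 2 and 3.) The main theorem of that paper,
\cite[Theorem 4.3]{H}, reads
\begin{equation}\label{printed}
u_0(x_k)\le\frac{L(\alpha-1)^2}{2(k+\alpha-1)^2}\,R_H .
\end{equation}
Taken literally, \eqref{printed} is false; see Section 5. The Lipschitz
constant $L$ must give way to its initial estimate $1/s_0$, and the vector
$2x_0-z$ in the definition of $R_H$ to $x_0-z$. We prove \eqref{printed} with
these two corrections, for all $k\ge1$ and all admissible $\alpha$ and $s_0$.
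The smoothing method in the July 2025 version of \cite{H} is a separate
algorithm and is not discussed.

Earlier proofs deal with the sign of $\sigma_k$ in two ways. The first is exact
cancellation through an identity between the parameters, as in
\cite{TFY,HCT,H,Ng}, all of which also use the multipliers of the subproblem.
For the scheme above the identity would be $s_k=\eta_ks_{k-1}$. It fails by one
index, and \cite{H} reaches it by writing $s_{k+1}$ for $s_k$ in the one-step
estimates. The second way is to absorb the leftover gaps with the help of the
displacements $\|x_k-x_{k-1}\|^2$. This leads to double sums in \cite{TFY2},
and to a three-term energy with a signed dissipation coefficient in Huang's
recent paper \cite{H2}. Both of these concern constant steps.

Our observation is that neither device is needed. The inequality
$s_k\ge\eta_ks_{k-1}$, which is the reverse of the usual condition for $m=1$,
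puts all the slack on a squared distance, where it can be dropped. The scheme
satisfies this inequality simply because $\eta_k$ decreases.

The remaining ingredients are known. For $m=1$ the one-step inequality comes
from \cite[Lemma 2.3]{BT}, and testing it at a convex combination is the
argument of Tseng \cite{Ts}. Recursions with a factor $1-\theta_k$, and the
treatment of max-type subproblems, go back to Nesterov
\cite[Sections 2.2--2.3]{Ne}. For several objectives, the closest arguments are
those of Huang \cite[Theorem 4.1]{H2}, who derives the cases $\theta=0,1$ of
our Proposition \ref{onestep} from strong convexity, and of Nguyen \cite{Ng},
who uses a convex combination as test point for FISTA. Both obtain the level
set property as in our Proposition \ref{level}. The final passage from
$\sigma_k$ to $u_0$ follows \cite{TFY}. Apart from two textbook facts,
everything we use is proved below.

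\section{Preliminary Results}

Norms are Euclidean, and inequalities between vectors are componentwise. Each
$f_i:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$.
Each $g_i$ is closed, proper and convex; this includes the finite convex
functions of \cite{H}. We write $\dom F=\bigcap_i\dom g_i$.

The two textbook facts are the following \cite[Lemma 5.7, Theorem 5.25]{Be}.
The descent lemma says that
\begin{equation}\label{descent}
f_i(w)\le f_i(y)+\langle\nabla f_i(y),w-y\rangle+\frac L2\|w-y\|^2
\qquad\text{for all }w,y.
\end{equation}
A closed, proper, $(1/s)$-strongly convex function $\varphi$ has a unique
minimizer $p$, and
\begin{equation}\label{strong}
\varphi(p)+\frac{\|p-w\|^2}{2s}\le\varphi(w)\qquad\text{for all }w.
\end{equation}

Let $X^*$ be the set of weakly Pareto optimal points, that is, of those
$x^*\in\dom F$ for which no $x$ satisfies $F(x)<F(x^*)$. On $\dom F$, the merit
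function
\[
u_0(x)=\sup_{z\in\dom F}\ \min_i\,[F_i(x)-F_i(z)]
\]
is nonnegative and vanishes exactly on $X^*$.

\section{The accelerated proximal gradient method}

For $x\in\dom F$, $y\in\mathbb R^n$ and $s>0$, let $p_s(x,y)\in\dom F$ be the
minimizer of the $(1/s)$-strongly convex function
\[
\varphi_s(w;x,y)=\max_i\big[f_i(y)+\langle\nabla f_i(y),w-y\rangle
+g_i(w)-F_i(x)\big]+\frac{\|w-y\|^2}{2s}.
\]
This is the subproblem of \cite{TFY}. Put
\[
\eta_k=\frac{(k+\alpha-2)^2}{(k+\alpha-1)(k+\alpha-3)}
=1+\frac1{(k+\alpha-1)(k+\alpha-3)}.
\]

\begin{algorithm}[H]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Huang's method \cite{H}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_{-1}=x_0\in\dom F$, $\alpha\ge3$, and $s_0>0$ with $\bar s<1/L$,
where $\bar s=\frac{\alpha-2}{\alpha-3}s_0$ if $\alpha>3$ and $\bar s=s_0$ if
$\alpha=3$.
\FOR{$k=0,1,\dots$}
\STATE $y_k=x_k+\frac{k+\alpha-4}{k+\alpha-1}(x_k-x_{k-1})$
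\STATE $x_{k+1}=p_{s_k}(x_k,y_k)$
\STATE $s_{k+1}=\eta_ks_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We omit the stopping test, which only truncates the sequence. For $\alpha=3$
the factor $\eta_0$ is undefined. In that case we take $s_1=s_0/2$, as
prescribed by the formula $s_{k+1}=\frac{k+1}{k+2}s_0$ in the proof of
\cite[Theorem 3.2]{H}. Let $k_0=1$ if $\alpha>3$, and $k_0=2$ if $\alpha=3$.

\begin{lemma}\label{steps}
We have $s_k<1/L$ for $k\ge0$, and $s_k\ge\eta_ks_{k-1}\ge s_{k-1}$ for
$k\ge k_0$.
\end{lemma}

\begin{proof}
We have $s_0\le\bar s$ and, by induction,
$s_k=\frac{k+\alpha-3}{k+\alpha-2}\,\bar s$ for $k\ge1$. For $k\ge k_0$,
$s_k/s_{k-1}=\eta_{k-1}\ge\eta_k\ge1$.
\end{proof}

\begin{assumption}\label{ass}
Let $\mathcal L=\{x:F(x)\le F(x_0)\}$. For every $x\in\mathcal L$ some
$x^*\in X^*$ satisfies $F(x^*)\le F(x)$, and
\[
R:=\sup_{F^*\in F(X^*\cap\mathcal L)}\ \inf_{z\in F^{-1}(\{F^*\})}
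\big(4\|x_0-z\|^2+\|x_1-z\|^2\big)<\infty .
\]
\end{assumption}

The constant $R_H$ of \cite[Assumption 3.3]{H} has $2x_0-z$ in place of
$x_0-z$. The two assumptions are equivalent, since $R\le2R_H+8\|x_0\|^2$ and
$R_H\le2R+8\|x_0\|^2$. If $x_0=0$, then $R=R_H$.

\section{Convergence Rate of Algorithm \ref{alg}}

For $z\in\dom F$, recall that $\sigma_k(z)=\min_i[F_i(x_k)-F_i(z)]$.

\begin{proposition}\label{onestep}
Let $k\ge0$, $z\in\dom F$, $\theta\in[0,1]$ and $w=(1-\theta)x_k+\theta z$.
Then, for every $i$,
\begin{align}
F_i(x_{k+1})+\frac{\|x_{k+1}-w\|^2}{2s_k}
&\le F_i(x_k)-\theta\sigma_k(z)+\frac{\|y_k-w\|^2}{2s_k},\label{stepF}\\
\sigma_{k+1}(z)+\frac{\|x_{k+1}-w\|^2}{2s_k}
&\le(1-\theta)\sigma_k(z)+\frac{\|y_k-w\|^2}{2s_k}.\label{stepS}
\end{align}
\end{proposition}

\begin{proof}
Write $\varphi=\varphi_{s_k}(\cdot\,;x_k,y_k)$. Using in turn \eqref{descent}
with $L\le1/s_k$, then \eqref{strong}, then the convexity of the $f_j$, we get
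\begin{align*}
F_i(x_{k+1})-F_i(x_k)+\frac{\|x_{k+1}-w\|^2}{2s_k}
&\le\varphi(x_{k+1})+\frac{\|x_{k+1}-w\|^2}{2s_k}\le\varphi(w)\\
&\le\max_j\,[F_j(w)-F_j(x_k)]+\frac{\|y_k-w\|^2}{2s_k}.
\end{align*}
By convexity,
$F_j(w)-F_j(x_k)\le\theta[F_j(z)-F_j(x_k)]\le-\theta\sigma_k(z)$, which gives
\eqref{stepF}. Subtracting $F_i(z)$ and minimizing both sides over $i$ gives
\eqref{stepS}.
\end{proof}

\begin{proposition}\label{level}
If $y_j=x_j$, then $F(x_k)\le F(x_j)$ for all $k\ge j$. In particular,
$F(x_k)\le F(x_0)$ for all $k$.
\end{proposition}

\begin{proof}
We have $\|y_{k+1}-x_{k+1}\|\le\|x_{k+1}-x_k\|$. Also $s_{k+1}\ge s_k$, unless
$\alpha=3$ and $k=0$, in which case $y_1=x_1$. So \eqref{stepF} with $\theta=0$
shows that $F_i(x_k)+\|y_k-x_k\|^2/(2s_k)$ is nonincreasing in $k$.
\end{proof}

\begin{theorem}\label{main}
Under Assumption \ref{ass}, the iterates of Algorithm \ref{alg} satisfy
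\[
u_0(x_k)\le\frac{(\alpha-1)^2}{2s_0(k+\alpha-1)^2}\,R
\qquad\text{for all }k\ge1.
\]
\end{theorem}

\begin{proof}
Fix $z\in\dom F$ and write $\sigma_k=\sigma_k(z)$, $a=x_0-z$, $b=x_1-z$. We
first show that
\begin{equation}\label{goal}
\sigma_k\le\frac{C}{(k+\alpha-1)^2}\quad(k\ge1),\qquad\text{where }
C=\frac{(\alpha-1)^2}{2s_0}\big(4\|a\|^2+\|b\|^2\big).
\end{equation}

\emph{The recursion.} Put
\[
\theta_k=\frac2{k+\alpha-1},\qquad w_k=(1-\theta_k)x_k+\theta_kz,\qquad
E_k=\sigma_k+\frac{\|x_k-w_{k-1}\|^2}{2s_{k-1}} .
\]
Let $k\ge k_0$ and $t=k+\alpha-1$. By the definition of $y_k$,
\[
t(y_k-w_k)=(t-3)(x_k-x_{k-1})+2(x_k-z)=(t-1)(x_k-w_{k-1}).
\]
Lemma \ref{steps} gives $s_k\ge\frac{(t-1)^2}{t(t-2)}s_{k-1}$, and hence
$\|y_k-w_k\|^2/s_k\le(1-\theta_k)\|x_k-w_{k-1}\|^2/s_{k-1}$. Now \eqref{stepS}
with $\theta=\theta_k$ yields
\[
\boxed{\,E_{k+1}\le(1-\theta_k)E_k .\,}
\]
Since $0\le1-\frac2t\le(1-\frac1{t+1})^2$, the bound $E_k\le C/t^2$ implies
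$E_{k+1}\le C/(t+1)^2$. As $\sigma_k\le E_k$, we obtain \eqref{goal} for all
$k\ge k_0$ once this bound is checked at $k=k_0$.

\emph{The start.} Because $y_0=x_0$, inequality \eqref{stepS} with $k=0$ and
$\theta=1$ gives
\begin{equation}\label{first}
2s_0\sigma_1\le\|a\|^2-\|b\|^2 .
\end{equation}
Let $\alpha>3$ and $r=1-\theta_0\ge0$. Then $x_1-w_0=b-ra$, so
\[
2s_0E_1\le\|a\|^2-\|b\|^2+\|b-ra\|^2
\le(1+r+r^2)\|a\|^2+r\|b\|^2
\le\Big(\frac{1+r}2\Big)^2\big(4\|a\|^2+\|b\|^2\big).
\]
Since $\frac{1+r}2=\frac{\alpha-2}{\alpha-1}\le\frac{\alpha-1}\alpha$, we get
$E_1\le C/\alpha^2$, as required.

Let $\alpha=3$, so that $y_1=x_1$, $s_1=s_0/2$ and $C\ge8\|a\|^2/s_0$. For
$k=1$, \eqref{goal} follows from \eqref{first}. If $\|b\|>\|a\|$, then
$\sigma_k\le\sigma_1<0$ by Proposition \ref{level} and \eqref{first}, so
\eqref{goal} is trivial. Otherwise \eqref{stepS} with $k=1$ and $\theta=2/3$
gives
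\[
E_2\le\frac{\sigma_1}3+\frac{4\|b\|^2}{9s_0}
\le\frac{3\|a\|^2+5\|b\|^2}{18s_0}\le\frac{\|a\|^2}{2s_0}\le\frac C{16}.
\]
This proves \eqref{goal}.

\emph{The supremum.} To bound $u_0(x_k)=\sup_x\sigma_k(x)$, it suffices to
consider $x$ with $\sigma_k(x)>0$. Then $F(x)<F(x_k)\le F(x_0)$, so Assumption
\ref{ass} provides $x^*\in X^*\cap\mathcal L$ with $F(x^*)\le F(x)$. Every $z$
with $F(z)=F(x^*)$ satisfies $\sigma_k(x)\le\sigma_k(z)$. Apply \eqref{goal}
and take the infimum over these $z$. The infimum of
$4\|x_0-z\|^2+\|x_1-z\|^2$ is at most $R$, and the theorem follows.
\end{proof}

The argument with $k_0=1$ works for any $\alpha\ge3$ and any positive steps
such that $\eta_ks_{k-1}\le s_k\le1/L$ for all $k\ge1$. It therefore also
covers the reading of \cite{H} in which iteration $k$ uses the step $s_{k+1}$,
with $s_1$ in place of $s_0$ in the bound. The constant-step iteration
displayed after \cite[Theorem 4.3]{H} is not an instance of Algorithm
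\ref{alg}, because $\eta_k>1$. For its rate at $\alpha=3$, see \cite{TFY2} and
\cite[Theorem 6.1]{H2}.

\section{Examples}

The following examples show that the differences between \eqref{printed} and
Theorem \ref{main} are necessary. We take $m=n=1$ and $f=0$, so that $x_{k+1}$
minimizes $g(x)+(x-y_k)^2/(2s_k)$. To make a given $L$ the least Lipschitz
constant, add a second variable $\xi$, let $f=L\xi^2/2$, and start at $\xi=0$.
To get $m>1$, repeat the objective.

\begin{example}[The factor $1/s_0$]
Let $x_0=0$ and $g(x)=|x-2|/s_0$. Then $x_1=1$, $R=R_H=17$ and
$u_0(x_1)=1/s_0$. So \eqref{printed} fails whenever $Ls_0\le2/17$, with either
constant. For every $\alpha$ and $s_0$, the factor $1/s_0$ in Theorem
\ref{main} cannot be lowered to $2/(17s_0)$.

The failure can be placed at any prescribed $k\ge1$. Take $g(x)=|x-d|/s_0$ with
$d$ large. The first $k$ steps are then $x_{j+1}=y_j+s_j/s_0$, so $x_k<d$, and
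neither $x_k$ nor $R$ depends on $s_0$. But
$u_0(x_k)=(d-x_k)/s_0\to\infty$ as $s_0\to0$. The proof in \cite{H} arrives at
$L$ by using $1/s_{k+1}\le L$, which is opposite to Lemma \ref{steps}.
\end{example}

\begin{example}[The constant $R$]
Let $\alpha>3$, $\beta=(\alpha-3)/\alpha$, $x_0=1$ and
\[
g(x)=\max\Big\{\frac{2-x}{s_0},\ \frac{\beta(x-2)}{2s_1}\Big\}.
\]
Then $X^*=\{2\}$ and $x_1=2=2x_0$, so $R_H=0$. However, $y_1=2+\beta$ and
$x_2=2+\beta/2$, so $u_0(x_2)>0$. Thus no multiple of $R_H$ bounds $u_0(x_2)$.
\end{example}

\begin{example}[The range $k\ge1$]
Let $x_0=0$ and $g(x)=M|x-1|$ with $M\ge1/s_0$. Then $x_1=1$ and $R=R_H=4$,
while $u_0(x_0)=M$ is arbitrarily large. So no bound of this form holds at
$k=0$.
\end{example}

\end{document}
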